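# The Limits of Greedy Covering for the k-Traveling Repairmen Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fakcharoenphol, Harrelson and Rao obtain an 8.497α-approximation for the k-traveling repairmen problem by removing rooted trees one at a time with an α-approximate i-MST subroutine. We prove lower bounds for their algorithm, and for every variant that changes the tree sizes, the assignment of trees, or the tours inside them, provided that it uses o(n) trees for n customers and serves them in the order found. Even with an *exact* subroutine, their algorithm has ratio above 7.51 and every such variant has ratio above 7.23. Thus no variant matches the 7.183-approximation of Post and Swamy. Their α-free 8.497-approximation has ratio above 8.14 for some subroutine that meets its specification. For worst-case subroutines and α → ∞ we obtain exact answers: their multiplier ≈ 8.4965 is tight, and the best multiplier of any variant is $\min_{0<v<1}\coth(v/2)/(1-v)\approx 8.1627$.

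Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Minimum latency, greedy algorithms, lower bounds, discrepancy

## 1. *Introduction*

In the *k-traveling repairmen* problem, k repairmen leave a common depot to serve n customers in a metric space, and we wish to minimize the total waiting time. A natural method is to fix a budget, find a rooted tree within the budget that reaches as many waiting customers as possible, hand it to a repairman, and repeat with growing budgets. Fakcharoenphol, Harrelson and Rao [2007], henceforth FHR, showed that this method has ratio 8.497α, where α measures the quality of the tree subroutine. For one repairman the corresponding ratio is 3.59α.

The difference comes from a set-cover argument, which guarantees only that k greedy trees make a $1-1/e$ fraction of the possible progress. That argument barely uses the metric, and there is good reason to suspect that it is wasteful. In a bad example for greedy covering, each greedy set takes a little from many optimal sets. In a metric, a cheap tree that touches many optimal routes also provides shortcuts between them, and the subroutine can use the shortcuts to combine the best parts of those routes.

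We show that most of the loss is real, even if the subroutine is exact, and that tuning the budgets recovers little of it.

## 2. *Related Work*

We know of no earlier lower bound for the FHR algorithm that exceeds the one-repairman guarantee. The problem itself is hard to approximate within some constant [Blum et al. 1994]. Our bounds are unconditional, but they concern a family of algorithms and are not hardness results.

2.1. ALGORITHMS FOR REPAIRMEN. Concatenating trees of geometrically growing cost is due to Blum et al. [1994]. Goemans and Kleinberg [1998] obtained the ratio 3.59α. Garg [2005] achieved α = 2, and Chaudhuri et al. [2003] removed α by comparing trees with paths. Chekuri and Kumar [2004] extended greedy covering to several depots.

The best published ratio we know for one depot is 7.183, due to Post and Swamy [2015]; see also Dezfuli et al. [2022]. Their algorithm splits one large tree among the repairmen. They attribute the improvement to the coverage lost by choosing trees sequentially. Our first theorem shows that this loss belongs to the method, and not only to its analysis.

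2.2. GREEDY COVERING AND PARALLEL SEARCH. For arbitrary set systems, the greedy ratios $1-1/e$ for maximum coverage [Hochbaum and Pathria 1998] and 4 for min-sum set cover [Bar-Noy et al. 1999; Feige et al. 2004] are tight. From the min-sum examples we borrow the idea of letting the optimum serve customers at rate proportional to $1/t^2$ while the greedy algorithm thins them out uniformly. To approximate this in a metric we use rotations close to the golden one, whose even distribution is classical [Kuipers and Niederreiter 1974].

Interleaving one geometric sequence among several agents, as we do in Section 7, is standard in parallel ray search [López-Ortiz and Schuierer 2004]. The telescoping argument of Section 6 is similar in spirit to the multiplicative potential of Kupavskii and Welzl [2018].

## 3. *Definitions and Summary of Results*

An instance is a metric on a depot $s$ and $n$ customers. A schedule consists of $k$ sequences that start at $s$ and partition the customers. The *latency* of a customer is the length of its sequence up to that customer. The cost of a schedule is the sum of the latencies, and $M_k^*$ is the optimal cost.

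A *subroutine* receives the set of remaining customers and a number $i$. It returns a tree on $s$ and $i$ of these customers.

- It is an *α-subroutine* if this tree costs at most α times the cheapest such tree. It is *exact* if α = 1.
- It is a *stroll subroutine* if the tree costs no more than the cheapest path from $s$ through $i$ remaining customers. In this case we put α = 1.

BudgetTree$(B)$ returns the subroutine's answer for the largest $i$ whose answer costs at most $\alpha B$. Here is the final algorithm of FHR (their Algorithm 5). Throughout, $b=1.616$.

**Algorithm 1.**

> Choose $U$ uniformly from $[0,1]$.
> For increasing integers $j$, call BudgetTree$(b^{j+U})$ $k$ times, removing the customers of each tree as it is found. Give one tree of this *stage* to each repairman.
> Each repairman follows the Euler tours of his trees in order, each in a random direction.

FHR prove that its expected cost is at most $8.497\alpha M_k^*$ for either kind of subroutine.

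More generally, a *greedy schedule* is anything obtained as follows. Repeatedly choose any $i$, call the subroutine, and remove the customers returned. Assign each tree to any repairman. Each repairman serves his trees one at a time, in the order in which they were found. He may serve the customers of a tree in any order and take all shortcuts, including those between trees.

These choices may depend on the whole instance and use unlimited computation. The definition covers every base, offset and adaptive rule for the budgets, as well as the variant with $Nk$ trees per stage that FHR propose at the end of their article.

We bound the number of trees by $\delta n$ for a small constant δ. This excludes schedules such as the one that extracts customers singly and leaves the routing to the assignment step. On our instances, Algorithm 1 and Algorithm 2 below use only $O(k\log n)$ nonempty trees.

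**THEOREM 3.1.** *There are $k$, $\delta>0$, and instances with arbitrarily large $n$ on which the following holds for every exact subroutine. Every greedy schedule with at most $\delta n$ trees costs more than $7.23M_k^*$, and Algorithm 1 has expected cost more than $7.51M_k^*$.*

**THEOREM 3.2.** *For each $\alpha\in[2,3]$ there are $k$, $\delta>0$, instances with arbitrarily large $n$, and an α-subroutine for which the two bounds of Theorem 3.1 become $7.83\alpha M_k^*$ and $8.14\alpha M_k^*$. The same holds, with α = 1, for some stroll subroutine.*

For large α we determine the constants exactly. Let

$$C_1=\frac{b+1}{\ln b}\cdot\frac{e-1}{e-b}\approx 8.4965,\qquad C_2=\min_{0<v<1}\frac{\coth(v/2)}{1-v}\approx 8.1627 .$$

The number $C_1$ is the limiting value of the FHR upper bound.

**THEOREM 3.3.** *For every $\epsilon>0$ and every sufficiently large α there are $k$, $\delta>0$, instances with arbitrarily large $n$, and an α-subroutine such that*

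(a) *every greedy schedule with at most $\delta n$ trees costs at least $(C_2-\epsilon)\alpha M_k^*$, and*

(b) *Algorithm 1 has expected cost at least $(C_1-\epsilon)\alpha M_k^*$.*

*Conversely, for every instance and every α-subroutine or stroll subroutine, Algorithm 2 of Section 7 finds a greedy schedule of expected cost at most $C_2\alpha M_k^*$.*

The subroutines in Theorems 3.2 and 3.3 are chosen adversarially. These two theorems therefore limit analyses that, like that of FHR, use only the subroutine's guarantee. Theorem 3.1 holds however ties are broken.

The first two theorems rest on three observations.

(1) Place clusters of customers along $k$ long rows, and join each cluster to $s$ by a short spoke. The optimum can walk along the rows, whereas a repairman serving a star of spokes pays for each spoke twice.

(2) The subroutine may return a star on the heaviest clusters as long as no interval of a row, together with one spoke, is a better bargain.

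(3) This condition must survive the removal of each weight class. If successive classes are placed by a rotation and their weights fall geometrically, then what remains is a scaled translate of what we began with. The condition then needs to be checked only once.

Section 5 carries this out. Section 6 proves the lower bounds of Theorem 3.3 on a different instance.

## 4. *Technical Issues*

We let the stage index range over all integers, since sufficiently small budgets give empty trees. This is equivalent to the rescaling of distances in FHR. If $\langle x\rangle$ is the least number $b^{j+U}\ge x$, then

$$\mathrm E\langle x\rangle=x\,(b-1)/\ln b. \tag{1}$$

In Section 5 several customers may share a point. Separating them by distances of order $n^{-2}$ changes every tree cost by less than 1, which affects only additive constants in the proofs.

In each construction we first fix some shape parameters. We then take $k$ large and δ small, and finally let a size parameter $P$ tend to infinity. Always $n=\Theta(kP)$. The notation $o(\cdot)$ refers to this iterated limit in $k$, δ and $P$, and is uniform over the schedules considered. Implied constants may depend on the shape parameters, except that those in $O(\epsilon)$ and $O(\log(1/\epsilon))$ are absolute.

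## 5. *The Lower Bounds for Small α*

5.1. PATTERNS. Let $\gamma\in(0,1)$ be rational, let $a>0$, and let $h$ be a positive integer with $h\theta\in\mathbb Z$. Let μ be the measure on the line with mass $\gamma^i$ at $a(i\theta+z)$, for each *index* $0\le i<h$ and each $z\in\mathbb Z$. Let $\mu'$ be the part of μ with $i\ge1$. We call $(\gamma,\theta,a,h)$ a *β-pattern* if, for all sufficiently small $\eta>0$, every closed interval $I$ satisfies

$$\mu(I)+\eta\mu'(I)\le |I|+\beta. \tag{2}$$

**LEMMA 5.1.** *$(0.84,\ 0.383,\ 6.35,\ 1000)$ is a 1-pattern.*

PROOF. One period has mass less than $6.25<a$, so we may assume $|I|<a$. Call the indices $0,\dots,11$ *heavy*, the indices $12,\dots,46$ *light*, and the rest the *tail*.

Points with indices at most 46 are at least $0.021a>0.1333$ apart, and a light point has mass less than $0.1235$. All points are at least $0.001a$ apart. The tail has mass less than $0.84^{47}/0.16<0.0018$ per period. Hence, if we move a distance $d$ from a heavy point without reaching another, we pick up mass at most $0.95d$.

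An interval without heavy points has mass less than $0.2$, and a single point of index 0 satisfies (2) with equality. It therefore suffices to prove $\mu(I)-|I|<1$ for the other intervals $I=[x,y]$ with heavy endpoints, where $0\le x<a$ and $y<x+a$. There are finitely many of these, so a small η can then be accommodated.

Ignore the tail for now. Let $\Delta$ be the right-continuous function with $\Delta(0)=0$ that has slope $-1$ and jumps by the mass of each point. The mass of $[x,y]$ minus its length is $\Delta(y)-\Delta(x^-)$. The values, to four decimals, are as follows.

| index | $x/a$ | light indices since the previous row | $\Delta(x^-)$ | $\Delta(x)$ |
|---|---|---|---|---|
| 0 | 0 | | −1 | 0 |
| 8 | .064 | 34, 21 | −.3780 | −.1302 |
| 3 | .149 | 42, 29, 16 | −.6014 | −.0087 |
| 11 | .213 | 37, 24 | −.3983 | −.2514 |
| 6 | .298 | 45, 32, 19 | −.7506 | −.3993 |
| 1 | .383 | 40, 27, 14 | −.8420 | −.0020 |
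| 9 | .447 | 35, 22 | −.3846 | −.1764 |
| 4 | .532 | 43, 30, 17 | −.6586 | −.1607 |
| 7 | .681 | 38, 25, 12, 46, 33, 20 | −.9352 | −.6402 |
| 2 | .766 | 41, 28, 15 | −1.0984 | −.3928 |
| 10 | .830 | 36, 23 | −.7792 | −.6043 |
| 5 | .915 | 44, 31, 18 | −1.0957 | −.6775 |
| 0 | 1 | 39, 26, 13 | −1.1017 | −.1017 |

If $x=0<y<a$, the difference is at most $0.9981$. If $0<x\le y<a$, it is less than $0.94$. If $y\ge a$, then $\Delta(y)\le\Delta(a)$, so it is less than $0.997$. The tail adds less than $0.0018$, which leaves the difference below 1. □

**LEMMA 5.2.** *$(0.96,\ 8/21,\ 25,\ 1050)$ is a 2-pattern.*

PROOF. One period has mass strictly less than 25, so again assume $|I|<a$. The mass lies on the multiples of $d=25/21$. Since $8\cdot8\equiv1\pmod{21}$, the point $pd$ has mass less than $m_p=\gamma^{8p\bmod 21}/(1-\gamma^{21})$. The partial sums of $m_p-d$ for $p=0,\dots,20$ are, to two decimals,

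.55, .61, .32, .67, .59, .20, .37, .16, .63, .65, .32, .61, .48, .06, .17, −.07, .34, .30, −.06, .17, 0.

The last sum is exactly 0, so the sequence is periodic. Its range is less than $0.76$. Thus $\mu(I)-|I|<0.76+d<1.96$. □

5.2. THE ROW INSTANCE. We treat three settings together:

- any exact subroutine, with α = 1 and the pattern of Lemma 5.1;
- an α-subroutine, with $2\le\alpha\le3$ and the pattern of Lemma 5.2;
- a stroll subroutine, with α = 1 and the pattern of Lemma 5.2.

A *competitor* is a rooted tree in the first two settings, and a path from $s$ in the third.

Fix a large integer $L$ and let $J=L+h-1$. Choose $W$ so that $w_j=W\gamma^j$ is an integer for $0\le j<J$. There are $k$ identical *rows*. A row is a line segment made of blocks $0,\dots,L-1$, in that order, and block $l$ consists of $\lceil P\gamma^{-l/2}\rceil$ *cells* of length $a$.

For each $j=l,\dots,l+h-1$, each cell of block $l$ contains one *atom of class $j$*. This is a group of $w_j$ customers at offset $a(j\theta\bmod1)$ in the cell. Every occupied point is joined to $s$ by a *spoke* of length α. Distances are shortest-path distances. Since $a\ge2\alpha$, any two atoms of the same class are at distance exactly $2\alpha$.

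List all atoms in order of increasing class. Let $w(p)$ be the size of the $p$th atom, with $w(p)=0$ beyond the end of the list, and put $\Phi=\sum_p w(p)\,p/k$.

**LEMMA 5.3.** *$\Phi=\Theta(n^2/k)$ and $M_k^*=O(n^2/k)$. Moreover, with $\rho=\sqrt\gamma$,*

$$\liminf_{L\to\infty}\ \liminf_{P\to\infty}\ \frac{2\Phi}{M_k^*}\ \ge\ \Gamma:=\frac2a\cdot\frac{1+\rho}{1-\rho}\,(1-\rho^h)^2,$$

*uniformly in $k$.*

PROOF. We omit factors that tend to 1 with $P$. Let $\xi=\frac12+\frac\rho{1-\rho}$, and send one repairman along each row. Block $l$ of a row has at most $PW\rho^{l}/(1-\gamma)$ customers, whose mean latency is at most $aP\rho^{-l}\xi$. Hence

$$M_k^*\le kLWP^2a\xi/(1-\gamma).$$

For $h\le j<L$, class $j$ has $kQ_j$ atoms, where $Q_j=P\rho^{-j}(1-\rho^h)/(1-\rho)$. Their mean value of $p/k$ is at least $Q_j/2+\sum_{h\le l<j}Q_l$, which is $Q_j(\xi-\rho^{j-h+1}/(1-\rho))$. So the contribution of class $j$ to Φ is at least a quantity that tends, as $j$ grows, to

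$$kWP^2\xi(1-\rho^h)^2/(1-\rho)^2.$$

Sum over $j$ and divide. The upper bound $\Phi\le n^2/k$ is immediate. □

**LEMMA 5.4.** *If a competitor of cost $c$ has customers from $A$ atoms of class $j$, and has $Y$ customers of classes greater than $j$, then $A+(1+\eta)Y/w_j\le c+1$.*

PROOF. Give each atom of class $j$ mass 1, and each atom of class $j'>j$ mass $(1+\eta)\gamma^{j'-j}$. The classes in a cell are distinct modulo $h$, and we may assume $\eta\le1$ and $(1+\eta)\gamma^h\le1$. So on each row this measure is dominated by a translate of $\mu+\eta\mu'$.

Expand the edges of a tree into shortest paths and delete $s$. We obtain row intervals $I$, each attached by at least one spoke. Thus $c\ge\sum(|I|+\alpha)$, and $\alpha\ge\beta$ in both tree settings.

A path uses two spokes for each visit to a row except the last, so $c+1\ge\sum(|I|+2)$. In both cases (2) finishes the proof. □

5.3. WHAT THE SUBROUTINE REMOVES. Let $m_0=\lfloor nk^{-1/3}\rfloor$. An atom is *intact* if none of its customers has been removed. We are in *phase $j$* if $j$ is the least class with at least $m_0$ intact atoms. If there is no such class, we are in the *final phase*. The phase never decreases.

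In phase $j$ and for $i\le m_0$, the *star* takes $i$ customers from $\lceil i/w_j\rceil$ intact atoms of class $j$, all but at most one of them in full. It costs $\alpha\lceil i/w_j\rceil$.

The subroutines for Theorem 3.2 return the star whenever it is defined and meets their guarantee. Otherwise they return a cheapest competitor. In all three settings we then have:

> (∗) In phase $j$ and for $i\le m_0$, the answer is either the star or a competitor of cost at most $\lceil i/w_j\rceil$.

For an exact subroutine this holds because the star is a candidate. For the other two it holds because only such a competitor can make the star violate the guarantee.

Each point holds $O(1)$ customers, and distinct points are $\Omega(1)$ apart. So a repairman who serves more than $m_0$ customers incurs cost $\Omega(n^2k^{-2/3})$. For large $k$ this exceeds every bound we are proving. *We therefore assume that each tree has at most $m_0$ customers.*

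Call an atom of class $j$ *regular* if all its customers are removed by a single tree in phase $j$.

**LEMMA 5.5.** *If there are at most $\delta n$ trees, then there are at most $E=O((k^{-1/3}+\delta)n)=o(n)$ irregular atoms.*

PROOF. Consider a tree of phase $j$. Let it have $X$, $Z$ and $Y$ customers of classes less than, equal to and greater than $j$, respectively. Let it touch $A$ atoms of class $j$. We claim that

$$(w_jA-Z)+\eta Y\le X+2w_j .$$

This is clear for the star. Otherwise it follows from Lemma 5.4, because (∗) gives $c\le(X+Y+Z)/w_j+1$. Hence the tree touches at most $(X+2W)/\eta$ irregular atoms of classes $j$ and above.

Let $E_j$ be the number of irregular atoms of class $j$. Fewer than $m_0$ of them are still intact when the phases up to $j$ are over. Each of the others is touched by a tree of one of those phases. The customers counted by $X$ in those trees belong to irregular atoms of classes below $j$. Therefore

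$$E_j\le m_0+\frac W\eta\Big(\sum_{l<j}E_l+2\delta n\Big).$$

There are only $J$ classes, so the lemma follows by induction. □

5.4. THE COST. List the regular atoms in order of removal, which is also an order of nondecreasing class. The $p$th of them has size at least $w(p+E)$, and

$$\sum_p w(p+E)\,p/k\ \ge\ \Phi-o(n^2/k). \tag{3}$$

On each route, too, the regular atoms appear in nondecreasing order of class. Atoms of equal class are $2\alpha$ apart, so

$$\text{the $y$th regular atom on a route is reached no earlier than } 2\alpha(y-J). \tag{4}$$

**LEMMA 5.6.** *A greedy schedule with at most $\delta n$ trees costs at least $2\alpha\Phi-o(n^2/k)$.*

PROOF. At most $k$ regular atoms have any given position $y$. The sum of size times position is least when the largest atoms come first, and then the $p$th atom has position at least $p/k$. Now apply (4) and (3). □

**LEMMA 5.7.** *Algorithm 1 has expected cost at least $\dfrac{b^2-1}{b\ln b}\,\alpha\Phi-o(n^2/k)$.*

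PROOF. There are $O(k\log n)$ nonempty trees, so Lemma 5.5 applies. We consider only trees found before the final phase.

By (∗), a tree of phase $j$ with budget $B$ has at least $\min\{w_j\lfloor B\rfloor,m_0\}$ customers. Since $km_0>n$, a stage can be completed before the final phase only if $\lfloor B\rfloor\le n/k$. So all budgets under consideration are $O(n/k)$, and for large $k$ the minimum equals $w_j\lfloor B\rfloor$.

On the other hand, the tree has at most $B$ regular atoms. Indeed, the open balls of radius α around them are disjoint and miss $s$, and the tree costs at most $\alpha B$.

Define the *deficit* of the tree as $B$ minus its number of regular atoms. The deficit is at most $\min\{B,1\}$ plus the number of the tree's customers in irregular atoms. Hence the deficits sum to $o(n)$.

The earlier trees on the same route have total budget $B/(b-1)$. So the regular atoms of our tree, which all have the same size, have mean position at least $B/(b-1)+B/2-D$, where $D$ is the total deficit of the route. Each route has $O(n/k)$ regular atoms. By (4), the cost is at least

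$$\alpha\,\frac{b+1}{b-1}\sum_{\text{regular atoms}}(\text{size})\cdot(\text{budget})-o(n^2/k).$$

The stages with budgets up to $B$ contain at most $kBb/(b-1)$ regular atoms. The budget of the $p$th regular atom is thus at least $\langle p(b-1)/(kb)\rangle$, and its size is at least $w(p+E)$. Taking expectations by (1) and using (3) gives the lemma. □

PROOF OF THEOREMS 3.1 AND 3.2. The two patterns give $\Gamma>7.2303$ and $\Gamma>7.839$, respectively. Also $(b^2-1)/(2b\ln b)>1.0388$, and the products exceed $7.51$ and $8.14$. Apply Lemmas 5.3, 5.6 and 5.7 with $L$ large. □

## 6. *The Lower Bounds for Large α*

On the row instance, small trees are as efficient as large ones. To reach the exact constants we need an instance in which every tree pays a substantial cost before it meets its first customer.

6.1. THE SPIDER INSTANCE. Fix a small $\epsilon>0$, a number $\alpha\ge4/\epsilon$, and a large integer Λ. Let $N=\Lambda P$. The metric consists of $k$ rays from $s$, called *legs*. Each leg has one customer of each *rank* $r=P+1,\dots,N$, at distance $N/r$ from $s$. Sending one repairman along each leg shows that

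$$M_k^*\le kN\ln\Lambda. \tag{5}$$

The *height* of a leg is one more than its largest remaining rank. At a call of the subroutine with argument $i$, let $R$ be the greatest height and let $g=i/R$. Define

$$z(g)=\begin{cases}1/(1-g)&g\le2/3,\\ \max\{3,4g\}&g\ge2/3.\end{cases}$$

Then $\max\{1,4g\}\le z(g)\le3+4g$, and $z(g)\le1/(1-g)$ for all $g<1$.

**LEMMA 6.1.** *Every rooted tree with $i$ remaining customers costs at least $z(g)N/R$.*

PROOF. Suppose it has $i_1,\dots,i_p\ge1$ customers on $p$ legs, so that $p>g$. By convexity, its cost is at least

$$\sum_l \frac N{R-i_l}\ \ge\ \frac NR\cdot\frac{p^2}{p-g}.$$

Always $p^2/(p-g)\ge4g$. If $g\ge2/3$, this expression is also at least 3. If $g\le2/3$, it is least at $p=1$. □

Call a state *balanced* if every leg has lost only its customers nearest to $s$, and every height is at least $(1-\epsilon)R$. Call a tree *early* if it is requested in a balanced state with $R\ge2P$ and $i\le k^{2/3}N$.

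**Subroutine Spread$(i)$.**

> If the tree is not early, return a cheapest tree.
> Otherwise let $m=\lfloor(1-2\epsilon)\alpha z(g)\rfloor$ and $u=\lceil i/m\rceil$.
> Repeatedly take a *bite* consisting of the $u$ nearest customers on a currently highest leg, until $i$ customers have been taken. The last bite may be smaller.
> Join these customers to $s$ along their legs.

**LEMMA 6.2.** *Spread is an α-subroutine. An early tree contains only ranks at least $(1-2\epsilon)R$, and it leaves the state balanced.*

PROOF. Since $m\ge\alpha z(g)/2\ge2\alpha g$, we have $u\le R/(2\alpha)+1\le\epsilon R/2$. There are at most $m=O(k^{2/3})<k$ bites, so some leg stays untouched. Each bite is therefore taken from a leg of current maximum height $R'\ge(1-\epsilon)R$.

The bite leaves height at least $R'-\epsilon R/2\ge(1-\epsilon)R'$, which preserves balance. It takes only ranks at least $(1-2\epsilon)R>P$, so the customers it needs exist. The tree costs at most

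$$\frac{mN}{(1-2\epsilon)R}\le\frac{\alpha z(g)N}{R}. \tag{6}$$

Lemma 6.1 now gives the guarantee. □

The $y$th customer on any route has latency at least $y/N$. A tree with more than $k^{2/3}N$ customers thus forces cost $\Omega(k^{4/3}N)$, which for large $k$ exceeds the bounds we are proving. So we assume that there is no such tree. Then all trees are early until $R<2P$.

Call an early tree *regular* if its bites lie on distinct legs and $u\ge1/\epsilon$. Put $\tilde\alpha=(1-4\epsilon)\alpha$, and for each early tree put $\ell=\tilde\alpha z(g)N/R$.

**LEMMA 6.3.** *A regular tree costs at least $\ell$. Serving it in any order takes time at least $2\ell$, and its customers wait on average at least $\ell$ after the first of them is served. If there are at most $\delta n$ trees, the irregular early trees contain $o(n)$ customers in all.*

PROOF. For a regular tree, $i>m(u-1)$ gives $i/u\ge(1-\epsilon)m\ge\tilde\alpha z(g)+2$. Each leg holds at most $u$ of its customers, all at distance at least $N/R$ from $s$. This gives the cost bound. It also shows that the $y$th customer is served at least $2(y/u-1)N/R$ after the first, which gives the two time bounds.

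If a tree bites some leg twice, the maximum height falls by at least $u\ge i/m$ during that call. Its total fall is at most $N$. Such trees therefore contain $O(k^{2/3}N)=o(n)$ customers.

If $u<1/\epsilon$, then $i\le\alpha(3+4i/R)/\epsilon$, so $i\le6\alpha/\epsilon$ for large $P$. Such trees contain $O(\delta n)$ customers. □

6.2. ARBITRARY BUDGETS. The minimum that defines $C_2$ is attained at the root $v^*\approx0.49007$ of $\sinh v=1-v$. Let

$$K=C_2/(1-v^*)\approx16.008,\qquad\lambda=K-C_2\approx7.845.$$

**LEMMA 6.4.** *For all $g,v>0$, we have $g\,z(g)\coth(v/2)\ge Kg-\lambda v$.*

PROOF. Let $\psi(g)=\sqrt{g/(1-g)}$ for $g\le1/2$, and $\psi(g)=2g$ for $g\ge1/2$. Then $gz(g)\ge\psi(g)^2$, so it suffices to bound $F(g,v)=\psi(g)^2/\tanh(v/2)$.

Suppose first that $g\le1/4$. Since $\tanh(v/2)\le v/2$, the arithmetic-geometric mean inequality gives $F+\lambda v\ge\sqrt{8\lambda}\,\psi(g)$. This is at least $Kg$, because $K^2g(1-g)\le3K^2/16<8\lambda$.

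On $g\ge1/4$ the function ψ is convex. Indeed, its derivative $\frac12(g(1-g)^3)^{-1/2}$ increases on $[1/4,1/2]$ and reaches 2 at $g=1/2$. Since $\tanh(v/2)$ is positive and concave, $F$ is jointly convex in this region.

At $(v^*,v^*)$ we have $F=C_2v^*$ and $\partial_gF=K$. Since $v^*$ minimizes $F(v,v)/v$, we also have $\partial_gF+\partial_vF=C_2$ there. The tangent plane at this point is thus $Kg-\lambda v$, and $F$ lies above it. □

PROOF OF THEOREM 3.3(a). Consider a regular tree. Let σ be the sum of $2\ell$ over the earlier regular trees on its route, and let $v=\ln((\sigma+2\ell)/\sigma)$, with $v=\infty$ for the first. By Lemma 6.3, its customers have total latency at least

$$i(\sigma+\ell)=\tilde\alpha N\cdot g\,z(g)\coth(v/2).$$

We bound $g\,z(g)\coth(v/2)$ in three cases.

- If $z(g)\coth(v/2)\ge K$, it is at least $Kg$.
- Otherwise, if this is the first regular tree on its route, then $g<K/4$. The quantity is therefore at least $Kg-K^2/4$.
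- In the remaining case we use Lemma 6.4. Here $[\sigma,\sigma+2\ell]\subseteq[\tilde\alpha,2K\Lambda\tilde\alpha]$. On one route these intervals have disjoint interiors, so their values of $v$ sum to at most $\ln(2K\Lambda)$.

Summing over the regular trees, the schedule costs at least

$$\tilde\alpha N\Big(K\sum g-\lambda k\ln(2K\Lambda)-kK^2/4\Big).$$

Every customer of rank $r\ge2P$ lies in an early tree. By Lemma 6.2 it contributes $1/R\ge(1-2\epsilon)/r$ to that tree's $g$. By Lemma 6.3, then, $\sum g\ge(1-2\epsilon)k\ln(\Lambda/2)-o(k)$.

Divide by (5) and take Λ large. The ratio is at least $(K-\lambda-O(\epsilon))\alpha=(C_2-O(\epsilon))\alpha$. Rescaling ε finishes the proof. □

6.3. THE BUDGETS OF ALGORITHM 1. We now show that the covering recurrence of FHR (their Lemma 7.2) is essentially an equality on this instance.

PROOF OF THEOREM 3.3(b). Fix $U$, and consider the stages with $B\le\Lambda/4$. They produce $O(k)$ nonempty trees, each with at most $\alpha\Lambda N$ customers, so Lemma 6.3 applies.

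For an early tree, the maximality of $i$ and (6) give the first inequality below. For a regular tree, Lemma 6.3 gives the second:

$$z\Big(\frac{i+1}R\Big)>\frac{BR}N,\qquad z\Big(\frac iR\Big)\le\frac{BR}{(1-4\epsilon)N}. \tag{7}$$

Let $H$ be the mean height, so that $(1-\epsilon)R\le H\le R$, and let $x=HB/N$. Suppose that $x\le2.6$. By (7), every early tree has $i\ge R-N/B-1$. A regular tree has $z(g)<3$, and hence $i\le R-(1-4\epsilon)N/B$.

In particular, the stages with $B<1$ remove only $O(\epsilon)kN$ customers. The first stage with $B\ge1$ therefore begins with $1-O(\epsilon)\le x\le b+o(1)$.

From then on, each tree lowers $x$ by $(x-1+O(\epsilon))/k$, apart from errors due to irregular trees, which total $o(1)$. So a stage multiplies $x-1$ by $1/e$, up to an additive $O(\epsilon)$. Between stages, $x$ is multiplied by $b$. The values of $x$ at the ends of consecutive stages thus satisfy

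$$x_{j}=1+\frac{b\,x_{j-1}-1}{e}+O(\epsilon).$$

Without its error term this map is a contraction, with fixed point $x^*=(e-1)/(e-b)\approx1.559$. By induction, $x$ stays between $1-O(\epsilon)$ and $bx^*+O(\epsilon)<2.6$. This justifies our supposition. It also gives $R\ge xN/B\ge2P$, so all these trees are early.

After $O(\log(1/\epsilon))$ stages we have $x_j=x^*+O(\epsilon)$. Each later stage removes $(1+O(\epsilon))\,k(b-1)x^*N/B$ customers, and each of its trees has at least $P$ customers.

By Lemma 6.3, only $o(k)$ of these trees are irregular. Regular trees here have at most $N$ customers, so the repairmen who receive an irregular tree serve $o(n)$ customers in these stages. We ignore them.

For every other repairman, each tree has $\ell\ge(1-O(\epsilon))\alpha B$, by (7) and because $z$ is Lipschitz. After a further $O(\log(1/\epsilon))$ stages, the customers of his tree with budget $B$ have mean latency at least

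$$(1-O(\epsilon))\,\alpha B\Big(1+\frac2{b-1}\Big).$$

Each such stage therefore contributes at least $(1-O(\epsilon))\,\alpha kN(b+1)x^*$ to the cost. There are $\ln\Lambda/\ln b-O(\log(1/\epsilon))$ of them. By (5), for large Λ the ratio is at least $(C_1-O(\epsilon))\alpha$, for every $U$. □

## 7. *Matching the Lower Bound*

To attain $C_2$, we raise the budget slightly after every tree.

**Algorithm 2.**

> Let $c=e^{v^*/k}$, and choose $U$ uniformly from $[0,1]$.
> For increasing integers $p$, call BudgetTree$(B_p)$ with $B_p=c^{p+U}$. Remove the tree's customers, and give the tree to repairman $p\bmod k$.
> Each repairman follows the Euler tours of his trees in order, each in a random direction.

**LEMMA 7.1.** *With any α-subroutine or stroll subroutine, Algorithm 2 has expected cost at most $C_2\alpha M_k^*$.*

PROOF. Over the random directions, a customer in tree $p$ has expected latency at most

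$$\alpha B_p\Big(1+\frac2{e^{v^*}-1}\Big)=\alpha B_p\coth(v^*/2).$$

Let $q(t)$ be the number of customers with optimal latency greater than $t$, and let $q'_p$ be the number remaining after tree $p$. As in FHR, some optimal route reaches at least $(q'_{p-1}-q(B_p))/k$ remaining customers by time $B_p$. Hence

$$q'_p\le(1-1/k)\,q'_{p-1}+q(B_p)/k.$$

Imagine that a customer of optimal latency $t$ is marked independently with probability $1/k$ at each step with $B_p\ge t$. The expected number of unmarked customers satisfies this recurrence with equality, so it is at least $q'_p$. The sum of the budgets at which customers are removed is therefore at most the expected sum of the budgets at which they are first marked.

By (1) with base $c$, the expected budget at the customer's first mark is

$$t\cdot\frac{k(c-1)}{v^*}\sum_{r\ge0}\frac1k\Big(1-\frac1k\Big)^rc^r=\frac{t\,y}{v^*(1-y)},\qquad\text{where } y=k(1-1/c)\le v^*.$$

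This is at most $t/(1-v^*)$. Summing over the customers proves the lemma, and completes the proof of Theorem 3.3. □

We have not determined the exact ratios for any fixed α. With an exact subroutine, the ratio of Algorithm 1 lies between 7.51 and 8.497. Better patterns would raise the lower bound, but they cannot close the gap: (2) forces $a\ge(1-\gamma^h)/(1-\gamma)$, and hence $\Gamma<8$.

## REFERENCES

BAR-NOY, A., HALLDÓRSSON, M. M., AND KORTSARZ, G. 1999. A matched approximation bound for the sum of a greedy coloring. *Inf. Process. Lett. 71*.

BLUM, A., CHALASANI, P., COPPERSMITH, D., PULLEYBLANK, B., RAGHAVAN, P., AND SUDAN, M. 1994. The minimum latency problem. In *Proceedings of STOC*.

CHAUDHURI, K., GODFREY, B., RAO, S., AND TALWAR, K. 2003. Paths, trees, and minimum latency tours. In *Proceedings of FOCS*.

CHEKURI, C., AND KUMAR, A. 2004. Maximum coverage problem with group budget constraints and applications. In *Proceedings of APPROX*.

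DEZFULI, S., FRIGGSTAD, Z., POST, I., AND SWAMY, C. 2022. Combinatorial algorithms for rooted prize-collecting walks and applications to orienteering and minimum-latency problems. In *Proceedings of IPCO*. arXiv:2111.07414.

FAKCHAROENPHOL, J., HARRELSON, C., AND RAO, S. 2007. The k-traveling repairmen problem. *ACM Trans. Algor. 3*, 4, Article 40.

FEIGE, U., LOVÁSZ, L., AND TETALI, P. 2004. Approximating min sum set cover. *Algorithmica 40*.

GARG, N. 2005. Saving an epsilon: A 2-approximation for the k-MST problem in graphs. In *Proceedings of STOC*.

GOEMANS, M., AND KLEINBERG, J. 1998. An improved approximation ratio for the minimum latency problem. *Math. Program. 82*.

HOCHBAUM, D. S., AND PATHRIA, A. 1998. Analysis of the greedy approach in problems of maximum k-coverage. *Naval Res. Logist. 45*.

KUIPERS, L., AND NIEDERREITER, H. 1974. *Uniform Distribution of Sequences*. Wiley.

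KUPAVSKII, A., AND WELZL, E. 2018. Lower bounds for searching robots, some faulty. In *Proceedings of PODC*. arXiv:1707.05077.

LÓPEZ-ORTIZ, A., AND SCHUIERER, S. 2004. On-line parallel heuristics, processor scheduling and robot searching under the competitive framework. *Theor. Comput. Sci. 310*.

POST, I., AND SWAMY, C. 2015. Linear-programming based approximation algorithms for multi-vehicle minimum latency problems. In *Proceedings of SODA*. arXiv:1411.4573.
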